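# Turning versus Stretching: The Limits of Polynomial Assignment Geometry in Point Set Alignment

Claude

*Autonomous unpublished manuscript*

*A Preprint, January 2027*

## Abstract

Bhattacharjee, Campbell and Shome showed that $n(n-1)$ matchings suffice to contain a least-squares optimum for every rotation of two equally weighted planar $n$-point sets. We determine which other families of linear maps admit a polynomial bound. For each fixed semialgebraic family, in any dimension, the worst-case number of matchings is either polynomial or at least $n^{\Omega(\log n)}$, and a condition on tangent vectors decides which. Apart from maps of rank at most one and finitely many rays, polynomial families reduce to planar curves along which all vectors turn the same way. Axis-parallel scalings of the plane and rotations about one axis in space are superpolynomial. This proves those authors' conjecture on the matrix-correlation polytope for every $d\ge2$. Local search can also be forced through this many matchings. On some centered sets in $\mathbb R^3$, exact alternating minimization visits $n^{\Omega(\log n)}$ matchings from the identity and from at least 5% of all initial rotations. In the plane, it can make $(n-2)^2/4$ matching changes for even $n$.

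## 1 Introduction

Aligning word embeddings [2] or shapes [3] without known correspondences requires choosing a matching together with a transformation. The transformation usually ranges over a prescribed family of linear maps [4]. We consider two sets of $n$ equally weighted points under squared Euclidean loss, and ask how many matchings are needed to serve every map in the family.

This number governs both exhaustive enumeration and alternating minimization (AM). For planar rotations, Bhattacharjee, Campbell and Shome [1] proved the sharp bound $n(n-1)$, answering a question of Rote. They derived an exact polynomial algorithm, Rubix, and a quadratic bound on the length of AM. They also found four-point sets for which diagonal maps need 16 matchings instead of 12. They conjectured that the polytope of correlation matrices has superpolynomially many vertices in every fixed dimension $d\ge2$, and left the count for spatial rotations as a separate question.

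We show that a first-order property of the family settles these questions. A moving planar map either turns all vectors the same way or turns some in each direction, in which case we say that it *stretches*. The phase argument of [1] extends to curves of the first kind. One instant of stretching is enough to encode any parametric longest-path problem on a grid, by slightly perturbing a lattice. In dimension three and above, every smooth motion of an invertible map other than rescaling stretches on some pair of planes.

A long AM trajectory needs more than many optimal matchings: the pose fitted to each matching must select the next one. We therefore build a path problem in which the slope of each optimal path is a parameter value at which its successor is optimal.

**Contributions.** (i) We characterize the semialgebraic families that need only polynomially many matchings, and show that all others need $n^{\Omega(\log n)}$ (Theorem 3). (ii) We prove the conjecture of [1], and the same lower bound for gravity-aligned rotations in $\mathbb R^3$ (Corollary 9). (iii) We extend the bound $n(n-1)$ to every turning loop of winding number one (Theorem 7), and list the polynomial linear spaces and connected groups (Corollary 10). (iv) We show that exact AM can take $n^{\Omega(\log n)}$ steps over $\mathrm{SO}(3)$, and that its quadratic bound over $\mathrm{SO}(2)$ has the right order (Section 6). Every proof sketch is completed in the appendices.

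## 2 Related Work

**Parametric paths.** Carstensen [5] and Mulmuley–Shah [6] construct shortest-path problems with $n^{\Omega(\log n)}$ breakpoints. Gajjar–Radhakrishnan [7] obtain planar and grid examples, and Hrubeš–Yehudayoff [8] discuss the resulting shadows of the Birkhoff polytope. These works assign edge costs freely, whereas ours must come from points in fixed dimension. Our counter borrows the scheme of [5–7], which triples the construction in each round and stores digits in the position of the path. We add the exact relation between slopes and parameters that AM requires. For the matching count alone, [7] could replace our counter. The exponential counters of Zadeh [9] and Disser–Skutella [10] use exponentially large capacities, which equal weights exclude.

**Iteration counts.** Nearest-neighbor ICP under translations takes polynomially many steps in fixed dimension [11]. Arthur–Vassilvitskii [12] give a lower bound of $\Omega(n/d)^{d+1}$, whose quadratic one-dimensional case is the analogue of our planar example. Exponential bounds hold for planar $k$-means [13] and time-series averaging [14], where the number of fitted parameters grows with the input. Our AM example fits a single rotation.

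**Matrix curves and pencils.** Up to scaling, turning curves are the semidefinite version of positive paths in $\mathrm{SL}_2(\mathbb R)$ [15]. Our bound for them rests on the jump lemma of [1]. Lemma 8 is an elementary piece of Kronecker's theory of matrix pencils [16], which we prove directly. Representing a path by a matching that fixes all other vertices is the standard reduction from shortest paths to assignment.

## 3 Notation and Preliminaries

**Point sets and scores.** Let $X=(x_1,\dots,x_n)$ lie in $\mathbb R^p$ and $Y=(y_1,\dots,y_n)$ in $\mathbb R^q$. A matching $\sigma\in S_n$ has correlation $C_\sigma=\sum_i x_iy_{\sigma(i)}^\top$. Its *score* at $A\in\mathbb R^{p\times q}$ is
$$\langle A,C_\sigma\rangle=\sum_i x_i^\top Ay_{\sigma(i)}.$$
It is *optimal at $A$* if it maximizes this score, or equivalently minimizes $\sum_i\|x_i-Ay_{\sigma(i)}\|^2$. Translating either set adds one common matrix to all correlations, so it preserves optimality.

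**Further conventions.** We write $R_\theta$ for rotation by $\theta$ in the plane, or about $e_3$ in space, and put $D=\operatorname{diag}(0,1)$. For $n\ge330$, define
$$m(n)=\Big\lfloor\log_{81}\tfrac{n-6}{4}\Big\rfloor,\qquad \ell(n)=3^{m(n)^2}=n^{(1/16-o(1))\log_3n}.$$

**The phase.** Comparing an optimal matching with a swap of two partners gives
$$(x_i-x_k)^\top A\,(y_{\sigma(i)}-y_{\sigma(k)})\ge0.\tag{1}$$
For planar sets and $\sigma$ optimal at $R_\theta$, the signed angle from $x_i-x_k$ to $R_\theta(y_{\sigma(i)}-y_{\sigma(k)})$ therefore lies in $[-\pi/2,\pi/2]$. The *phase* $\Psi(\sigma,\theta)$ is the sum of these angles over $i<k$.

**Lemma 1 (phase jump; [1, Section 5 and Appendix A]).** *Let $n\ge3$. There is a full-measure set of planar pairs $(X,Y)$, called generic, with the following properties. Each set has distinct points. The optimal matching at $R_\theta$ is unique except at finitely many angles per turn. As $\theta$ increases through an exceptional angle, the phase drops by at least $\pi$.*

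## 4 Problem Formulation

### 4.1 Covering a Family

A set of matchings *covers* $\mathcal A\subseteq\mathbb R^{p\times q}$ if it contains an optimal matching at every $A\in\mathcal A$. Let $N_{\mathcal A}(X,Y)$ be the smallest size of a cover, and $N_{\mathcal A}(n)$ its maximum over $n$-point inputs. Multiplying members of $\mathcal A$ by positive numbers changes neither. Throughout, $\mathcal A$ is fixed as $n$ grows.

**Lemma 2 (limits).** *Suppose that $(X_j,Y_j)\to(X,Y)$ and that every $A\in\mathcal A$ is a limit of matrices $A_j\in\mathcal A_j$. If $N_{\mathcal A_j}(X_j,Y_j)\le N$ for all $j$, then $N_{\mathcal A}(X,Y)\le N$.*

*Proof.* One cover occurs for infinitely many $j$. Given $A$, one of its members is optimal at infinitely many $A_j$, and the inequalities expressing optimality pass to the limit. ∎

### 4.2 Turning and Stretching

A $C^1$ curve $A(t)$ of $2\times2$ matrices with positive determinant is *turning* if $\det(A(t)v,A'(t)v)\ge0$ for all $t$ and $v$. Thus no image vector ever moves clockwise. Rotations and shears are examples.

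A pair $(A,B)$ of $p\times q$ matrices *stretches* if there are $U\in\mathbb R^{p\times2}$ and $V\in\mathbb R^{q\times2}$ such that
$$U^\top AV=I\quad\text{and}\quad U^\top BV\text{ has two distinct real eigenvalues}.$$
A family $\mathcal A$ *stretches* if $(A(0),A'(0))$ does for some $C^1$ curve $A(t)$, defined near $0$, in the cone $\mathbb R_{>0}\mathcal A$. The basic example is $I+tD$.

## 5 A Dichotomy for Families of Linear Maps

**Theorem 3.** *Let $\mathcal A\subseteq\mathbb R^{p\times q}$.*

*(a) If $\mathcal A$ stretches, then $N_{\mathcal A}(n)\ge\ell(n)$ for all $n\ge330$.*

*(b) If $\mathcal A$ is semialgebraic and does not stretch, then $N_{\mathcal A}(n)=n^{O(1)}$. Up to positive scaling, its members of rank at least two form finitely many points and arcs $UM(t)V^\top$, with $U,V$ constant and $M(t)$ turning. These members are covered by $O(n^2)$ matchings.*

For (a), we construct a family of optimal lattice paths and realize them as optimal matchings. For (b), we bound the number of changes along a turning curve and then show that little else can avoid stretching.

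### 5.1 A Counter on Lattice Paths

A *lattice path* goes from $(0,0)$ to $(L,L)$ by steps $e_1$ and $e_2$. Its weight is the sum of its edge weights.

**Proposition 4 (counter).** *For every $m\ge1$, there are an integer $L$ with $(L+1)^2\le4\cdot81^m$, integer edge weights $c,s$, integers $0=\lambda_0<\dots<\lambda_r$ with $r\ge3^{m^2}$, and lattice paths $P_0,\dots,P_{r-1}$ such that*
$$P_j\text{ uniquely maximizes }c+\lambda_js,\qquad s(P_j)=\lambda_{j+1}.$$
*Moreover, $P_0$ minimizes $s$.*

*Proof sketch.* Each round inserts steps that read a new leading digit of $\lambda$ and remove it from the parameter seen by the existing counter. Further steps increment this digit when the existing counter finishes. A round roughly triples the length and multiplies the number of parameter values by $3^m+1$. Appendix A.1 gives the construction. ∎

### 5.2 Lattice Paths as Matchings

**Lemma 5 (realization).** *Let $n\ge(L+1)^2$. There are $\varepsilon_0>0$, planar $n$-point sets $X$ and $Y(f,g)$ defined for all edge weights $f,g$, and an identification of lattice paths with distinct matchings, such that:*

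*(i) The first coordinates of $Y$ are affine functions of $f$, and the second coordinates are affine functions of $g$.*

*(ii) Neither $(C_P)_{11}-f(P)$ nor $(C_P)_{22}-g(P)$ depends on the lattice path $P$.*

*(iii) If all entries of $f$, $g$ and $A-I$ have absolute value at most $\varepsilon_0$, every optimal matching at $A$ is a lattice path.*

*Proof sketch.* Take two copies of a patch of an acute triangular lattice, with opposite corners deleted. The optimal matchings shift points along a path between these corners. Moving one point of $Y$ changes the relative weight of the two steps leaving it, separately in each coordinate. See Appendix A.2. ∎

**Corollary 6 (planar counter).** *Let $n\ge4\cdot81^m$, and take the data of Proposition 4. There are $\varepsilon,\varepsilon_0>0$ and centered planar $n$-point sets $X,Y_\tau$, bounded uniformly for $0<\tau\le1$, such that:*

*(i) If $j<r$ and $A_\tau=I+\tau\lambda_jD+o(\tau)$, then $P_j$ is the unique optimum at $A_\tau$ for all small $\tau$.*

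*(ii) For every $\tau$ and $-\varepsilon_0\le t\le0$, the unique optimum at $I+tD$ is $P_0$.*

*(iii) For lattice paths, $(C_P)_{22}=z_0+\varepsilon s(P)$, with $z_0$ independent of $P$ and $\tau$.*

*Proof.* Choose $\varepsilon$ with $\varepsilon(|c|+|s|)\le\varepsilon_0$ on every edge. Apply Lemma 5 with $f=\varepsilon(\tau c-s)$ and $g=\varepsilon s$, and center both sets. This gives (iii). Near $I$, only lattice paths can be optimal. Up to a term independent of $P$,
$$\langle I+tD,C_P\rangle=\varepsilon\big(\tau c(P)+ts(P)\big).$$
At $t=\tau\lambda_j$, the path $P_j$ wins by at least $\varepsilon\tau$. This margin survives an $o(\tau)$ error, proving (i). Part (ii) holds because $P_0$ uniquely maximizes $c$ and minimizes $s$. ∎

### 5.3 Turning Curves

**Theorem 7.** *Let $n\ge2$, and let $\mathcal A$ be the image of a turning curve $A(t)$, $0\le t\le1$. If every vector turns through less than $h\pi$, with $h$ a positive integer, then*
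$$N_{\mathcal A}(n)\le1+(h+1)\tbinom n2.$$
*If $A(1)=A(0)$ and every vector turns through $2\pi w$ with $w\ge1$, then $N_{\mathcal A}(n)\le w\,n(n-1)$.*

*Proof sketch.* Approximate the curve by short arcs, each a rotation in suitable coordinates. Orientation-preserving coordinate changes do not alter phase jumps. The jumps on different arcs can therefore be charged to one potential. Appendix B.1 defines this potential and bounds its total decrease. ∎

### 5.4 The Dichotomy

**Lemma 8 (pencils).** *Let $\operatorname{rank}A\ge2$, and let $\mathcal T$ be a nonzero linear space of matrices with $A\notin\mathcal T$. Suppose that no pair $(A,B)$ with $B\in\mathcal T$ stretches. Then $\dim\mathcal T=1$ and $\operatorname{rank}A=2$. Moreover, $\ker A\subseteq\ker B$ and $\ker A^\top\subseteq\ker B^\top$ for all $B\in\mathcal T$.*

*Proof sketch.* A third active dimension allows $U$ or $V$ to be tilted until the eigenvalues become real and distinct. Two independent planar directions have a symmetric combination, which also stretches. See Appendix B.2. ∎

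*Proof of Theorem 3.* (a) Take $A(t),U,V$ from the definition. Replacing $U,V$ by $US^{-\top},VS$ for a suitable $S$, we may assume that $U^\top A'(0)V=\operatorname{diag}(\beta_1,\beta_2)$ with $\beta_1<\beta_2$. Then
$$(1+\beta_1t)^{-1}U^\top A(t)V=I+(\beta_2-\beta_1)tD+o(t).$$
Use the sets $UX$ and $VY_\tau$, where $X,Y_\tau$ come from Corollary 6 with $m=m(n)$. Their scores at $A(t)$ are the planar scores at $U^\top A(t)V$. For small $\tau$, each $P_j$ is the unique optimum at $t=\tau\lambda_j/(\beta_2-\beta_1)$. The $P_j$ have distinct weights $s$, so every cover has at least $r\ge\ell(n)$ members.

(b) At a matrix $uv^\top$, sorting the numbers $u^\top x_i$ and $v^\top y_j$ gives an optimum. The two orders are determined by faces of arrangements of at most $\binom n2$ hyperplanes. Hence $O(n^{2p+2q})$ matchings cover all matrices of rank at most one.

Normalize the other members to unit Frobenius norm. The resulting semialgebraic set is a finite union of smooth submanifolds, each semialgebraically diffeomorphic to an open cube [17, Section 2.9]. A tangent space at $A$ is orthogonal to $A$, so Lemma 8 excludes pieces of dimension two or more. Each zero-dimensional piece needs one matching.

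Consider an arc $A(t)$, $0<t<1$, with $A'(t)\ne0$. By Lemma 8, its rank is always two. The orthogonal projector $\Pi$ onto its kernel is therefore smooth, and $A\Pi'=-A'\Pi=0$. Thus $\Pi'=\Pi\Pi'$ and, by symmetry, $\Pi'=\Pi'\Pi$. Differentiating $\Pi^2=\Pi$ now gives $\Pi'=0$. The same argument applies to $A^\top$. Consequently $A(t)=UM(t)V^\top$, where $U,V$ are constant with two orthonormal columns and $\det M>0$.

The matrix $M^{-1}M'$ is not scalar, since $A'\notin\mathbb RA$. It does not have two distinct real eigenvalues, since otherwise $UM^{-\top}$ and $V$ would witness stretching. It therefore has at most one real eigenline. The quadratic form $\det(Mv,M'v)$ vanishes at a nonzero $v$ exactly when $v$ is an eigenvector, so it is nonzero and semidefinite. Its sign is constant by continuity. After reversing $t$ if necessary, $M$ is turning.

The zero set of the second coordinate of $M(t)e_1$ has finitely many components, so this vector turns through a finite angle. Since $M(t)$ preserves the cyclic order of lines, any other vector turns through at most $\pi$ more. Apply Theorem 7 to $U^\top X$ and $V^\top Y$. It gives one $O(n^2)$ bound on all compact subarcs, which Lemma 2 extends to the whole arc. ∎

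### 5.5 Linear Spaces and Groups

**Corollary 9.** *Let $n\ge330$. For every $d\ge2$, there are $n$-point sets in $\mathbb R^d$ for which $\operatorname{conv}\{C_\sigma:\sigma\in S_n\}$ has at least $\ell(n)$ vertices. Moreover, $N_{\mathcal A}(n)\ge\ell(n)$ for the diagonal $2\times2$ matrices and for every nontrivial arc of rotations about one axis in $\mathbb R^3$.*

*Proof.* The curve $I+tD$ stretches. A matching that is uniquely optimal at some matrix gives its own vertex, and padding with zero coordinates handles $d>2$. An arc of spatial rotations has rank three and a tangent outside $\mathbb RA$, so it stretches by Lemma 8. ∎

The first assertion proves the conjecture of [1, Appendix B]. To list the polynomial cases, put
$$\mathcal K=\Big\{\begin{pmatrix}a&-b\\b&a\end{pmatrix}\Big\},\qquad \mathcal S=\Big\{\begin{pmatrix}a&b\\0&a\end{pmatrix}\Big\},\qquad a,b\in\mathbb R.$$

**Corollary 10.** *(a) Let $\mathcal L$ be a linear space of dimension at least two that contains a matrix of rank at least two. Then $N_{\mathcal L}$ is polynomially bounded if and only if $\mathcal L=U\mathcal KV^\top$ or $\mathcal L=U\mathcal SV^\top$ for some $U,V$. In that case, $N_{\mathcal L}(n)\le n(n-1)$ for $n\ge2$.*

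*(b) Let $G\subseteq\mathrm{GL}_d(\mathbb R)$ be a connected Lie group containing a nonscalar matrix. Then $N_G$ is polynomially bounded if and only if $d=2$ and a conjugate of $G$ lies in $\mathcal K$ or $\mathcal S$.*

*Proof.* (a) A polynomial space does not stretch. By Lemma 8, in suitable bases it is spanned by $I_2\oplus0$ and $Z\oplus0$, where $Z\ne0$ is traceless and does not have two distinct real eigenvalues. The real Jordan form of $Z$ gives the two cases. Conversely, $U$ and $V$ can be absorbed into the points. The bound for $\mathcal K$ is that of [1]. Each member of $\mathcal S$ is the limit, as $\delta\downarrow0$, of $\left(\begin{smallmatrix}a&b\\-\delta b&a\end{smallmatrix}\right)$. For fixed $\delta$ these matrices form a conjugate of $\mathcal K$, so Lemma 2 applies.

(b) If $G$ does not stretch, apply Lemma 8 at $A=I$ to the tangents of its one-parameter subgroups. This gives $d=2$ and places the Lie algebra in a conjugate of $\mathcal K$ or $\mathcal S$. That conjugate is an algebra, so it contains $G$. The converse follows from (a). ∎

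## 6 The Length of Alternating Minimization

AM alternately chooses an optimal matching for the current rotation and a rotation maximizing the score of the current matching [2, 3]. We assume exact arithmetic and no early stopping. Over $\mathrm{SO}(2)$, AM makes fewer than $n(n-1)$ matching changes under the initialization and tie rules of [1, Section 6]. No polynomial bound holds in space.

**Theorem 11.** *There is a set $\Omega\subset\mathrm{SO}(3)$ of Haar probability greater than $1/20$ with the following property. For every $n\ge330$, there are centered $n$-point sets in $\mathbb R^3$ on which AM over $\mathrm{SO}(3)$ visits at least $\ell(n)$ distinct matchings from every initial rotation in $\Omega\cup\{I\}$, under any tie rule. The same bound holds for AM restricted to rotations about $e_3$ and started at $I$.*

*Proof sketch.* Place the sets of Corollary 6 on two vertical planes meeting at $45^\circ$. A small rotation about $e_3$ then acts on their scores as a planar stretch. Six distant points in each set pin the axis and make the angle fitted to $P$ equal to $\tau s(P)+O(\tau^2)$. The identity $s(P_j)=\lambda_{j+1}$ carries AM from $P_j$ to $P_{j+1}$. Appendix C.1 chooses the scales and treats the first step. ∎

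**Proposition 12 (planar lower bound).** *For every even $n\ge4$, there are centered planar $n$-point sets on which AM over $\mathrm{SO}(2)$, started at $I$, makes $(n-2)^2/4$ matching changes.*

*Proof sketch.* With $X$ collinear, assignment amounts to sorting. Two arithmetic progressions in $Y$ pass each other at equally spaced values of $\tan\theta$, and each update advances by one crossing. See Appendix C.2. ∎

## 7 Conclusion

The bound of [1] holds on every turning loop of winding number one. Among semialgebraic families, turning curves, sorting and finitely many rays account for all polynomial bounds. Planar linear alignment and gravity-aligned spatial alignment both lie outside this class, and in the spatial case AM itself can take superpolynomially many steps.

**Limitations.** We count matchings and iterations; we do not prove that finding a global optimum is computationally hard. The examples rely on very small score differences, so a numerical stopping tolerance can end AM much earlier. The upper half of Theorem 3 assumes a semialgebraic family. We give no matching upper bound for stretching families.

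**Open directions.** It remains to determine whether $n^{O(\log n)}$ matchings always suffice for planar linear maps. A lower bound of $n^{\omega(\log n)}$ for diagonal maps would improve the bound for general parametric assignment recorded in [8]. For planar AM, our example leaves an asymptotic factor of four.

# Appendices

**Guide to the appendices.** Appendix A builds the counter and its point sets. Appendix B completes the upper bound, and Appendix C follows the AM trajectories.

## A Proofs for the Lower Bound

### A.1 The Counter

A *program* of length $L$ consists of signs $\omega_t=\pm1$ and integers $\alpha_t,\gamma_t,\mu_t$ for $1\le t\le L$. It also has a set of *checkpoints* that contains $L$, outside which $\mu_t=0$. A *run* is a string $\xi\in\{0,1\}^L$. Its *register* starts at $b_0=0$ and follows $b_t=b_{t-1}+\omega_t\xi_t$. Its value at $\lambda$ is $c(\xi)+\lambda s(\xi)$, where
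$$c(\xi)=\sum_t\xi_t(\alpha_t+\gamma_tb_{t-1}),\qquad s(\xi)=1+\sum_t\mu_tb_t.$$
We call $s(\xi)$ the *slope*.

The program has *orbit* $0=\lambda_0<\lambda_1=1<\dots<\lambda_r$ if two conditions hold:

- Every run has slope at least $1$.
- At each $\lambda_j$, the run of largest value is unique and has slope $\lambda_{j+1}$, where $\lambda_{r+1}=\lambda_r$.

These conditions imply that the best run at $0$ is uniquely best at every $\lambda\le0$.

**Lemma A.1 (adding a digit).** *Suppose that a program has length $L$, $\nu$ checkpoints and an orbit with $r+1$ terms. For every $k\ge1$, there is a program of length $L'=L+(2\nu+1)k$, with $3\nu+1$ checkpoints and an orbit with $(k+1)(r+1)$ terms.*

*Proof.* Put
$$K=\max\Big\{\lambda_r,\ 2L'\sum_t(|\alpha_t|+|\gamma_t|+|\mu_t|)\Big\},\qquad\Lambda=25kK,\qquad W=8\nu\Lambda.$$

*Step 1: Construction.* Keep all old terms of the value. After each old checkpoint $t$, insert an *up-block* of $k$ steps with sign $+1$, followed by a *down-block* of $k$ steps with sign $-1$. At the very end, append a *carry block* of $k$ steps with sign $+1$. Setting the $i$th bit of a block adds the following amount to the value, where $b$ is the register just before that step:
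$$\begin{aligned}
\text{up:}\quad&\Lambda\big(\lambda-(i-\tfrac12)W\big)-W\mu_t(b-i+1),\\
\text{down:}\quad&\Lambda\big(\lambda-(i-\tfrac12)W\big),\\
\text{carry:}\quad&\tfrac34W\big(\lambda-(i-1)W-\lambda_r+\tfrac12\big).
\end{aligned}$$
Here and below, $\mu_t$ denotes the old coefficient. Make the end of every block a checkpoint. Each block then lies between two checkpoints, and its number of set bits is, up to sign, the difference of their registers. The new value therefore has the required form, with integer coefficients.

*Step 2: Reading the digit.* Let $\lambda=aW+\rho$, with $a\in\{0,\dots,k\}$ and $|\rho|\le W/4$. The carry bits interact with nothing else, so we optimize them separately. The terms with factor $\Lambda$ are maximized by setting exactly the first $a$ bits of every up-block and down-block. Any other choice loses at least $\Lambda W/4$.

Registers have absolute value at most $L'$. Apart from the common term $\lambda$, the old terms and the corrections $W\mu_t(b-i+1)$ thus have total absolute value at most
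$$K+|\lambda|K+kWK\le(2k+1)WK.$$
Twice this bound is less than $\Lambda W/4$. Every best run therefore uses the stated pattern.

*Step 3: Simulation.* With this pattern, each down-block undoes its up-block, so the old steps see their original registers. At a set bit of the up-block after $t$, we have $b-i+1=b_t$. The corrections sum to $-aW\sum_t\mu_tb_t$. Hence the old bits $\xi$ maximize $c(\xi)+\rho s(\xi)$. If $a'$ carry bits are set, the new slope is
$$s(\xi)+\tfrac14Wa+\tfrac34Wa'.$$

*Step 4: The orbit.* Put $\rho_*=\lambda_r-W/4$, which lies in $(-W/4,0)$. For $\rho\in\{\rho_*,\lambda_0,\dots,\lambda_r\}$, the best old bits are unique. So are the carry bits: $a'=a+1$ if $\rho=\lambda_r$ and $a<k$, and otherwise $a'=a$. The map from a parameter to the slope of its best run therefore acts as
$$\begin{aligned}
aW+\lambda_j&\mapsto aW+\lambda_{j+1}&&(j<r),\\
aW+\lambda_r&\mapsto(a+1)W+\rho_*&&(a<k),\\
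aW+\rho_*&\mapsto aW+\lambda_1,
\end{aligned}$$
and fixes $kW+\lambda_r$. Starting at $0$ gives an increasing sequence with $(k+1)(r+1)$ terms.

Finally, a run with no set bit in an up-block or down-block has slope at least that of its old bits. Any other run has slope at least $1-K+\Lambda$. All slopes are thus at least $1$. ∎

*Proof of Proposition 4.* Start with $L=\nu=1$, $\omega_1=1$, $\alpha_1=-1$ and $\gamma_1=\mu_1=0$. This program has orbit $0,1$. Apply Lemma A.1 $m$ times with $k=3^m$. The number $2\nu+1$ triples in each round, so
$$L=1+k(3+\dots+3^m)<2\cdot9^m,\qquad r+1=2(k+1)^m>3^{m^2}.$$

Encode step $t$ by $e_2$ if $(\omega_t,\xi_t)$ is $(1,1)$ or $(-1,0)$, and by $e_1$ otherwise. After $t$ steps, the height is $b_t+\#\{i\le t:\omega_i=-1\}$. Each edge therefore determines $t$, $\xi_t$ and both adjacent registers. This turns $c$ and $s$ into edge weights on the first $L$ steps, with the constant $1$ placed on the first step.

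On later edges put $s=0$. Put $c=-1$ on those that are vertical with first coordinate less than $L$, and $c=0$ on the rest. Every run then has a unique best completion, which goes right and then up. Let $P_j$ be the completed best run at $\lambda_j$. ∎

### A.2 Realization

*Proof of Lemma 5.* Choose $G\subset\mathbb Z^2$ with $n+1$ elements, containing $\{0,\dots,L\}^2$ and lying in a square of side $O(\sqrt n)$. With $E=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, define
$$x_v=Ev\quad(v\in G\setminus\{(0,0)\}),\qquad y_u=Eu+\eta_u\quad(u\in G\setminus\{(L,L)\}).$$
A matching pairs $y_u$ with $x_{u+\delta_u}$, and its displacements satisfy $\sum_u\delta_u=(L,L)$. A lattice path gives the matching that sends each of its nonfinal vertices to the next and fixes all other indices.

*The unperturbed sets.* For $\eta=0$, we have $2\operatorname{tr}C_\sigma=\text{const}-\sum_u\|E\delta_u\|^2$. For $\delta=(a,b)\in\mathbb Z^2$,
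$$\|E\delta\|^2=5(a+b)+4(a+b)(a+b-1)+a(a-1)+b(b-1).$$
The first term sums to $10L$ over any matching. The other terms are nonnegative even integers, and they all vanish exactly when $\delta\in\{0,e_1,e_2\}$. The arrows $u\to u+\delta_u$ form one path from $(0,0)$ to $(L,L)$ together with cycles. For these three displacements, every cycle is a fixed point.

Thus the lattice paths tie at $A=I$, and every other matching scores at least $1$ less. Once $\eta$ is chosen linearly in $(f,g)$, continuity gives (iii). Every lattice path has $L$ steps of each kind, so the same expansion in a single coordinate shows that $(C_P)_{11}$ and $(C_P)_{22}$ are constant when $\eta=0$.

*The perturbation.* Up to a constant, $\eta$ adds $\sum_u\eta_{u,1}(E\delta_u)_1$ to $(C_P)_{11}$. The factor $(E\delta_u)_1$ is $2$ for a step $e_1$ and $1$ for a step $e_2$. Put $\varphi(L,L)=0$. For $u\in\{0,\dots,L\}^2$, in decreasing order of $u_1+u_2$, solve
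$$\begin{aligned}
\varphi(u)+2\eta_{u,1}&=f(u,u+e_1)+\varphi(u+e_1),\\
\varphi(u)+\eta_{u,1}&=f(u,u+e_2)+\varphi(u+e_2).
\end{aligned}$$
If only one of these edges lies in the square, use its equation with $\eta_{u,1}=0$. Outside the square, set $\eta_u=0$. Summing along $P$ gives
$$\sum_u\eta_{u,1}(E\delta_u)_1=f(P)-\varphi(0,0).$$
Define $\eta_{u,2}$ from $g$ in the same way, with the factors $1$ and $2$ exchanged. Both constructions are linear, which proves (i) and (ii). ∎

## B Proofs for the Upper Bound

### B.1 Turning Curves

*Proof of Theorem 7.* The case $n=2$ is immediate, so let $n\ge3$. An *elliptic arc* is a curve $\theta\mapsto\rho(\theta)SR_\theta T$, traversed with increasing $\theta$, where $\rho>0$ and $\det S,\det T>0$.

*Step 1: A potential.* First let $A(t)$, $0\le t\le1$, be a continuous concatenation of finitely many elliptic arcs. Assume that $(S^\top X,TY)$ is generic for each arc and that the optimum is unique at each endpoint. Almost all inputs satisfy these conditions.

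Let $F_t(\beta)$ be a jointly continuous choice of argument of $A(t)(\cos\beta,\sin\beta)^\top$. It is strictly increasing in $\beta$, and $F_t(\beta+\pi)=F_t(\beta)+\pi$. Fix an argument $\alpha_{ik}$ of $x_i-x_k$ for each $i<k$. If $\sigma$ is optimal at $A(t)$, then by (1) there is a unique argument $\beta_{ik}$ of $y_{\sigma(i)}-y_{\sigma(k)}$ with
$$|F_t(\beta_{ik})-\alpha_{ik}|\le\pi/2.\tag{2}$$
By continuity, $\Phi=\sum_{i<k}\beta_{ik}$ is constant while $\sigma$ remains optimal.

*Step 2: Jumps.* On one arc, $F_t(\beta)=\tilde S(\theta+\tilde T(\beta))$, where $\tilde S,\tilde T$ are suitable lifts of the angle maps of $S,T$. The preimage under $\tilde S$ of $[\alpha_{ik}-\pi/2,\alpha_{ik}+\pi/2]$ is an interval of length $\pi$. Its midpoint $\alpha'_{ik}$ is an argument of $S^\top(x_i-x_k)$. The phase of $(S^\top X,TY)$ is therefore
$$\Psi=\sum_{i<k}\big(\theta+\tilde T(\beta_{ik})-\alpha'_{ik}\big)=\Phi+\tbinom n2\theta+\sum_{i<k}\big(\tilde T(\beta_{ik})-\beta_{ik}\big)-\sum_{i<k}\alpha'_{ik}.$$
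The function $\tilde T(\beta)-\beta$ has period $\pi$. Modulo $\pi$, the $\beta_{ik}$ list the directions of all unordered pairs of $Y$, whatever the matching. The last two sums are thus independent of $\sigma$. By Lemma 1, $\Phi$ drops by at least $\pi$ at every change.

*Step 3: Total decrease.* Suppose that $F_1\le F_0+h\pi$, and let $\beta^0,\beta^1$ be the initial and final values of one $\beta_{ik}$. By (2),
$$F_0(\beta^0)\le F_1(\beta^1)+\pi\le F_0\big(\beta^1+(h+1)\pi\big).$$
Hence $\beta^0-\beta^1\le(h+1)\pi$, and there are at most $(h+1)\binom n2$ changes.

*Step 4: Approximation.* Now let $A$ be any turning curve, and put $A_\eta(t)=R_{\eta t}A(t)$ with $\eta>0$. Then $\det(v,A_\eta'A_\eta^{-1}v)\ge\eta\|v\|^2$. On a sufficiently fine subdivision, each $H=A_\eta(t_{j+1})A_\eta(t_j)^{-1}$ consequently satisfies $\det(v,Hv)>0$ for $v\ne0$. It has no real eigenvector, so $H=\rho SR_\phi S^{-1}$ with $\rho>0$, $\det S>0$ and $0<\phi<\pi$.

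Replace this piece of the curve by the elliptic arc $\rho^{\theta/\phi}SR_\theta S^{-1}A_\eta(t_j)$, $0\le\theta\le\phi$. The piece and the arc have the same endpoints. Both turn every vector through an angle in $(0,\pi)$, so these angles agree. For small $\eta$, the concatenation therefore satisfies the hypothesis of Step 3. Let $\eta$ and the mesh tend to zero, and approximate $(X,Y)$ by inputs admissible in Step 1. Lemma 2 gives the first bound.

*Step 5: Loops.* By Lemma 2, we may assume that $(X,Y)$ has a unique optimum at $A(0)$. For small $\eta$ and nearby inputs, the same matching is uniquely optimal at $R_\theta A(0)$ for all $0\le\theta\le\eta$. The concatenation has $F_1=F_0+2\pi w+\eta$, so $\beta^0-\beta^1=2\pi w$ for every pair. There are at most $w\,n(n-1)$ changes, and the first and last matchings coincide. Lemma 2 gives the second bound. ∎

### B.2 Pencils

*Proof of Lemma 8.* If a $2\times2$ matrix $H$ has two distinct real eigenvalues, so does $H_0+tH$ for large $t$. Indeed, its discriminant is quadratic in $t$ with positive leading coefficient.

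*Kernels.* Suppose that $Az=0$ and $Bz\ne0$. A generic $U$ has $\operatorname{rank}(U^\top A)=2$ and $v=U^\top Bz\ne0$. Choose $V$ with $U^\top AV=I$. Replacing $V$ by $V+tzv^\top$ preserves this equation and adds $tvv^\top$ to $U^\top BV$. For large $t$, the pair stretches, a contradiction. Transposing gives the other inclusion.

*Rank.* Choose bases in which $A=I_k\oplus0$. Each nonzero $B\in\mathcal T$ has the form $B_1\oplus0$, with $B_1$ not scalar. If $k\ge3$, a further change of basis gives $B_1e_1=e_3$. Take $V=(e_1,e_2)$ and $U=(e_1+te_3,e_2)$. Then $U^\top AV=I$ and
$$U^\top BV=H_0+t\begin{pmatrix}1&*\\0&0\end{pmatrix},$$
so the pair stretches. Hence $k=2$.

*Dimension.* A space of $2\times2$ matrices of dimension at least two contains a nonzero symmetric matrix. In $\mathcal T$, such a matrix would be nonscalar and would have two distinct real eigenvalues. Hence $\dim\mathcal T=1$. ∎

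## C Proofs for Alternating Minimization

### C.1 Spatial Rotations

*Proof of Theorem 11.* For $0<\delta\le1/2$, define
$$\Omega^\pm=\{R\in\mathrm{SO}(3):R_{33}\ge\delta,\ R_{11}\ge\delta,\ \pm(R_{11}+R_{21})\ge\delta\}.$$
The condition $0<R_{11}<-R_{21}$ confines the azimuth of $Re_1$ to one eighth of the circle. Right multiplication by $\operatorname{diag}(1,-1,-1)$ fixes $Re_1$ and negates $R_{33}$. The measure of $\Omega^-$ thus tends to $1/16$ as $\delta\to0$. Fix $\delta$ so that it exceeds $1/20$, and put $\Omega=\Omega^-$.

*Step 1: The point sets.* Take $X,Y_\tau$ from Corollary 6, with $n-6$ points and $m=m(n)$. Map their points to
$$\hat x=x^{(1)}e_3+x^{(2)}(e_1+e_2),\qquad\hat y=y^{(1)}e_3+y^{(2)}e_1.$$
We call these points the *core*. Their scores at $R_\theta$ equal the planar scores at
$$I+(\cos\theta+\sin\theta-1)D.\tag{3}$$
With $z_*=z_0+2H_1^2$, add three levels of anchors:

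| Level | Added to the first set | Added to the second set |
|---|---|---|
| 1 | $\pm H_1(e_1+e_2)$ | $\pm H_1e_1$ |
| 2 | $\pm\big(H_2e_1-\frac{z_*}{2H_2}e_2\big)$ | $\pm H_2e_1$ |
| 3 | $\pm H_3e_3$ | $\pm H_3e_3$ |

Both sets remain centered. We choose $H_1$, then $H_2$, then $H_3$ sufficiently large, and set $\tau=\varepsilon/(2H_2^2)$. The core is bounded uniformly in $\tau$, so $H_1$ can be chosen before $\tau$.

*Step 2: Matching the anchors.* Call a level *straight* if its anchors are paired with equal signs, and *crossed* if they are paired with opposite signs. On $\Omega^\pm$, every optimum has levels 3 and 2 straight. Level 1 is straight on $\Omega^+$ and crossed on $\Omega^-$.

To see this, treat the levels in the order $3,2,1$. The two designated pairs of level $i$ have equal scores, each at least $\delta H_i^2/2$. The other two pairs of that level have negative scores. All other pairs among the remaining points have score $O(H_i)$. Omitting a designated pair therefore loses for large $H_i$.

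*Step 3: Fitting about $e_3$.* Consider a matching $\sigma$ with levels 2 and 3 straight, and with level 1 straight or crossed. Let $C$ be the planar correlation of its core part, and put $z=C_{22}\pm2H_1^2$, with the plus sign in the straight case. Its score at $R_\theta$ is
$$\text{const}+(2H_2^2+z)\cos\theta+(z-z_*)\sin\theta.$$
For large $H_2$, the unique best angle is
$$\theta_\sigma=\arctan\frac{z-z_*}{2H_2^2+z}=O(\tau),$$
and $R_{\theta_\sigma}$ lies in the interior of $\Omega^+$.

If level 1 is crossed, then $z-z_*=C_{22}-z_0-4H_1^2<0$ for large $H_1$, whatever the core matching. Thus $\theta_\sigma$ is small and negative. By (3) and Corollary 6(ii), the unique core optimum at this angle is $P_0$. The same is true at $\theta=0$.

If level 1 is straight and the core matching is $P_j$, then $z-z_*=\varepsilon\lambda_{j+1}$. Hence $\theta_\sigma=\tau\lambda_{j+1}+O(\tau^2)$. For $j+1<r$ and large $H_2$, Corollary 6(i) shows that the unique core optimum at this angle is $P_{j+1}$. This proves the claim for rotations about $e_3$.

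*Step 4: Fitting in $\mathrm{SO}(3)$.* Fix $H_1$ and $H_2$. For a matching from Step 3, let $C'$ be its spatial correlation without level 3. Any maximizer $R$ of $2H_3^2R_{33}+\langle R,C'\rangle$ satisfies
$$0\le2H_3^2(1-R_{33})\le\langle R-R_{\theta_\sigma},C'\rangle=O(1).$$
It is therefore within $O(1/H_3)$ of a rotation about $e_3$. The score of that rotation is within $O(1/H_3)$ of the maximum of the sinusoid in Step 3. Consequently $R=R_{\theta_\sigma}+O(H_3^{-1/2})$.

Each unique core optimum found in Step 3 persists on a neighborhood independent of $H_3$. There are finitely many matchings, so one large $H_3$ preserves all these transitions. From $I$, AM visits $P_0,\dots,P_{r-1}$. From $\Omega$, it visits one crossed matching and then the same sequence. ∎

### C.2 Planar Rotations

*Proof of Proposition 12.* Write $n=2k+2$, identify the plane with $\mathbb C$, and put $\tau=1/(2H^2)$. The core of $X$ consists of the real numbers $i-k-\frac12$ for $1\le i\le2k$. The core of $Y$ consists of
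$$y_j=\tau j,\qquad y'_l=-\tau\big(kl+\tfrac12\big)-\mathrm i\qquad(0\le j,l<k),$$
translated to mean zero. This translation does not change core correlations, since the core of $X$ is centered. Add $\pm H$ to $X$ and $\pm\big(H-\mathrm i(k^2+2)/(4H)\big)$ to $Y$. For large $H$ and $|\theta|\le\pi/4$, the anchors are matched straight, as in Step 2 above.

Write $\tan\theta=\tau\lambda$. The optimal core matching sorts the real parts of the rotated points of $Y$. Up to a common shift and a positive factor, these are $j$ and $\lambda-kl-\frac12$. Suppose that $|\lambda-a|<\frac12$ for an integer $0\le a\le k^2$. The order is then strict, and $y'_l$ exceeds $y_j$ exactly when $kl+j<a$. This holds for $a$ pairs, so the points of $X$ matched to the $y'_l$ sum to $a-k^2/2$. Including the anchors,
$$\sum_i\bar x_iy_{\sigma(i)}=2H^2+O(\tau)-\mathrm i(a+1).$$
The fitted angle is minus the argument of this number. The next parameter is therefore $\lambda=a+1+O(\tau^2)$. For large $H$, AM starts at $a=0$ and visits every $a\le k^2$, making $k^2=(n-2)^2/4$ changes. ∎
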